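\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Shooting and the Value-Gradient Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Li, Nguyen, Tran, Yam and Zhou showed that the equation for the gradient of the value function of a discounted control problem has a unique solution obeying two explicit bounds. We give a short proof, with the same constants. One scalar differential inequality, used twice, and Brouwer's theorem replace their contraction argument in a space of functions. We then recover the convergence of their algorithm, at the same rate. In the last part, two examples show that their growth assumptions have to be read as derivative bounds, which is how their own proof uses them.
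\end{abstract}

\maketitle

\section{Introduction}

An optimal feedback is computed from the gradient of the value function. Machine learning methods for control therefore have a reason to approximate this gradient directly, and it satisfies a closed system of first order equations. The main theorem of Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite[Theorem 2]{BLN} says that, for a large discount, the system has exactly one solution with a prescribed linear growth and a prescribed Lipschitz constant.

Their proof sets up an integral operator on a weighted space of vector fields. It bounds the growth of the image, bounds its derivative through the variational equation, and compares the flows of two different feedbacks to get a contraction. The underlying iteration was studied further in weighted $L^2$ norms, for more general costs in \cite{BHYZ} and for a finite horizon in \cite{BNTT}. We know of no other proof of the theorem with its explicit constants.

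Here we work with one initial state at a time. We shoot for an initial adjoint state such that the solution of the Pontryagin system never leaves a certain cone. A one-line inequality, applied to a single trajectory, lets Brouwer's theorem produce this adjoint state. The same inequality, applied to the difference of two trajectories, shows that it is unique and Lipschitz in the initial state. There is no function space, integral operator, variational equation or contraction estimate in the proof.

The ideas come from invariant manifold theory. Solving Hamilton--Jacobi equations by invariant manifolds of the Pontryagin system is classical; see \cite{vdS}, and \cite{Ag,CWZ} for discounted problems. Topological shooting goes back to Wa\.zewski \cite{Wa}. Its combination with invariant cones is attributed to Conley, and is developed in \cite{McG,BJ,Jo,Zg,Ya}. Differential cone inequalities are also standard for inertial manifolds \cite{Ze}. The arguments closest to ours are those of Jones \cite{Jo} and Yang \cite{Ya}. What we add is the way to fit the method to this problem. The Pontryagin vector field need not be globally Lipschitz, but it is Lipschitz on a cone. This cone serves as the region in which to shoot, and the two constants of \cite{BLN} are exactly the slopes for which the inequality closes. We use no invariant manifold theorem and no result of \cite{BLN}.

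Section 2 recalls the equation. In Section 3 we state the assumptions and prove the theorem; the whole proof is in Sections 3.2 and 3.3. We then turn to regularity, to the algorithm and to the linear quadratic case. Section 4 tests the assumptions on two examples.

\section{The deterministic case}

\subsection{Problem and algorithm}

The state $x(t)\in\mathbb{R}^n$ and the control $a(t)\in\mathbb{R}^d$ are related by $x'=A(x)+Ba$, and the cost is
\[
\int_0^{+\infty}e^{-\alpha t}\Big(F(x(t))+\frac12a(t)^*Na(t)\Big)dt,
\]
where the matrix $N$ is symmetric and invertible. We write
\[
S=BN^{-1}B^*,\qquad \kappa=\|S\|,\qquad h(x,p)=DF(x)+DA^*(x)p.
\]
The equation for the value gradient, \cite[(7.4)]{BLN}, is
\begin{equation}\label{pde}
D\lambda(x)\big(A(x)-S\lambda(x)\big)=\alpha\lambda(x)-h(x,\lambda(x)),
\end{equation}
and the algorithm proposed there to solve it is
\begin{equation}\label{alg}
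D\lambda^{k+1}(x)\big(A(x)-S\lambda^k(x)\big)=\alpha\lambda^{k+1}(x)-h(x,\lambda^k(x)).
\end{equation}
No sign or convexity condition is placed on $N$ or $F$.

\subsection{Meaning of the equation}

The fixed point of \cite{BLN} is a locally uniform limit of functions with bounded derivatives, so it is obtained as a Lipschitz function. By a \emph{solution} we mean a Lipschitz function satisfying the equation at every point, with
\[
D\lambda(x)v=\lim_{t\downarrow0}\frac{\lambda(x+tv)-\lambda(x)}{t}.
\]
The chain rule holds in this class. If $y$ is a $C^1$ curve, then $\lambda(y(s+t))=\lambda(y(s)+ty'(s))+o(t)$. So the locally Lipschitz function $\lambda(y(s))$ has right derivative $D\lambda(y(s))y'(s)$ whenever either of the two exists.

The choice of definition is harmless. We show in Section 3.4 that Lipschitz solutions almost everywhere are solutions in this sense, and that the solution is classical when the data are $C^2$.

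\section{Existence and convergence results}

\subsection{Setting of the problem}

Let $A$ and $F$ be $C^1$, with
\begin{gather}
A(0)=0,\quad \|DA(x)\|\leq\gamma,\quad
\|DA(x_1)-DA(x_2)\|\leq\frac{b|x_1-x_2|}{1+|x_1|+|x_2|},\label{HA}\\
DF(0)=0,\quad |DF(x_1)-DF(x_2)|\leq M|x_1-x_2|.\label{HF}
\end{gather}
As in \cite{BLN}, $M$ and $\kappa$ are positive, and we use the constants
\[
\varpi=\frac{\alpha-2\gamma-\sqrt{(\alpha-2\gamma)^2-4\kappa M}}{2\kappa},\qquad
\nu=\frac{\alpha-2\gamma-\sqrt{(\alpha-2\gamma)^2-4\kappa(M+b\varpi)}}{2\kappa}.
\]
The conditions on $\alpha$ and $b$ are
\begin{equation}\label{Hc}
\alpha-2\gamma>2\sqrt{\kappa M},\qquad 4\kappa(M+b\varpi)\leq(\alpha-2\gamma)^2.
\end{equation}

\begin{rem}\label{reading}
These are the assumptions under which the theorem is proved in \cite{BLN}. They differ from the printed ones in two places.

(i) The constants $\gamma$ and $M$ are introduced there by $|A(x)|\leq\gamma|x|$ and $|DF(x)|\leq M|x|$. The proof then uses $\|DA\|\leq\gamma$ in (7.16), and $\|D^2F\|\leq M$ after (7.18). Section 4 shows that the statement is false if either derivative bound is dropped.

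(ii) Put $\beta=(\alpha-2\gamma)^2/(4\kappa M)$. The printed condition (7.10) amounts to $b\varpi<\beta-1$, whereas $\nu$ is real exactly when $b\varpi\leq M(\beta-1)$. Our second condition in \eqref{Hc} asks only that $\nu$ be real. It therefore covers every case in which the conclusion has a meaning, including the case of equality.
\end{rem}

\subsection{Preliminaries}

Set $r_c=\gamma+\kappa c$. The number $\varpi$ for $m=M$, and the number $\nu$ for $m=M+b\varpi$, are positive roots of
\begin{equation}\label{root}
c(\alpha-r_c)=m+\gamma c.
\end{equation}
Their formulas also give
\begin{equation}\label{gap}
r_\varpi<\alpha/2,\qquad r_\nu\leq\alpha/2.
\end{equation}

We have $|h(x,p)|\leq M|x|+\gamma|p|$. If $|p_1|\leq\varpi|x_1|$, then $\|DA(x_1)-DA(x_2)\|\,|p_1|\leq b\varpi|x_1-x_2|$, and therefore
\begin{equation}\label{hlip}
|h(x_1,p_1)-h(x_2,p_2)|\leq(M+b\varpi)|x_1-x_2|+\gamma|p_1-p_2|.
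\end{equation}

We come to the inequality on which the proof rests. Let $c>0$ satisfy \eqref{root}, and let $\xi,\eta:[0,+\infty)\to\mathbb{R}^n$ be $C^1$ functions with
\begin{equation}\label{pair}
|\xi'|\leq\gamma|\xi|+\kappa|\eta|,\qquad |\eta'-\alpha\eta|\leq m|\xi|+\gamma|\eta|.
\end{equation}
The function $|\eta|-c|\xi|$ is locally Lipschitz, and almost everywhere
\[
(|\eta|-c|\xi|)'\geq(\alpha-\gamma-\kappa c)|\eta|-(m+\gamma c)|\xi|=(\alpha-r_c)(|\eta|-c|\xi|).
\]
In other words,
\begin{equation}\label{mono}
e^{-(\alpha-r_c)s}\big(|\eta(s)|-c|\xi(s)|\big)\quad\text{is nondecreasing in }s.
\end{equation}

Finally, we use Brouwer's theorem in its homotopy form \cite{Ll}. \emph{Let $K\subset\mathbb{R}^n$ be a closed ball centered at $0$, and let $H:[0,T]\times K\to\mathbb{R}^n$ be continuous. If $H(0,\cdot)$ is the identity and $H$ has no zero on $[0,T]\times\partial K$, then $H(T,\cdot)$ has a zero in $K$.}

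\subsection{Main Result}

\begin{thm}\label{main}
Under \eqref{HA}, \eqref{HF} and \eqref{Hc}, there is exactly one solution of \eqref{pde} satisfying
\begin{equation}\label{bounds}
|\lambda(x)|\leq\varpi|x|,\qquad |\lambda(x_1)-\lambda(x_2)|\leq\nu|x_1-x_2|.
\end{equation}
\end{thm}

\begin{proof}
The Pontryagin system
\begin{equation}\label{ode}
y'=A(y)-Sp,\qquad p'=\alpha p-h(y,p)
\end{equation}
has a locally Lipschitz right-hand side of linear growth. Its trajectories thus exist for all times and depend continuously on their initial values. Call a trajectory \emph{admissible} if $|p(s)|\leq\varpi|y(s)|$ for all $s\geq0$.

\emph{Step 1: an admissible trajectory starts from every state $x$.}
Let $(y_q,p_q)$ be the trajectory starting at $(x,q)$. It satisfies \eqref{pair} with $m=M$. By \eqref{mono} with $c=\varpi$, once the inequality $|p_q|>\varpi|y_q|$ holds, it holds forever. In particular $p_q$ never vanishes when $|q|=\varpi|x|+1$. For each $T>0$, Brouwer's theorem applied to $H(s,q)=p_q(s)$ gives a point $q_T$ with $|q_T|\leq\varpi|x|+1$ and $p_{q_T}(T)=0$. This trajectory must then satisfy $|p|\leq\varpi|y|$ on all of $[0,T]$. Any cluster point of $q_T$ as $T\to+\infty$ gives an admissible trajectory.

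\emph{Step 2: it is unique, and $p(0)$ is Lipschitz in $x$.}
An admissible trajectory has $|y'|\leq r_\varpi|y|$, so both $y$ and $p$ are $O(e^{r_\varpi s})$. By \eqref{hlip}, the difference $(\xi,\eta)=(y_1-y_2,p_1-p_2)$ of two admissible trajectories satisfies \eqref{pair} with $m=M+b\varpi$. The function \eqref{mono} with $c=\nu$ is nondecreasing, and it tends to $0$ because $r_\varpi<\alpha-r_\nu$. Hence it is nonpositive at $s=0$:
\[
|p_1(0)-p_2(0)|\leq\nu|y_1(0)-y_2(0)|.
\]
So exactly one admissible trajectory has $y(0)=x$. We define $\lambda(x)=p(0)$, and \eqref{bounds} holds.

\emph{Step 3: the equation.}
An admissible trajectory remains admissible after a forward shift of time, so $p(s)=\lambda(y(s))$. Differentiating at $s=0$ gives \eqref{pde}. Conversely, let $\mu$ be a solution with $|\mu(x)|\leq\varpi|x|$, and solve $y'=A(y)-S\mu(y)$, $y(0)=x$. By the chain rule, $(y,\mu(y))$ solves \eqref{ode}. It is admissible, and therefore $\mu(x)=\lambda(x)$.
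\end{proof}

\subsection{Regularity}

We check that the theorem also holds for the two other natural notions of solution.

\begin{rem}
A Lipschitz function $\mu$ satisfying \eqref{pde} almost everywhere is a solution. Indeed, write the equation as $D\mu\,G=R$, where $G=A-S\mu$ is Lipschitz and $R$ is continuous. Mollifying $\mu$ and $R$ at scale $\varepsilon$ gives
\[
|D\mu_\varepsilon\,G-R_\varepsilon|\leq\varepsilon\operatorname{Lip}(\mu)\operatorname{Lip}(G)
\]
everywhere. Integrate along $y'=G(y)$, $y(0)=x$, and let $\varepsilon\to0$. We get $\mu(y(s))-\mu(x)=\int_0^sR(y(t))dt$, whose derivative at $s=0$ is the equation at $x$.
\end{rem}

\begin{cor}
If in addition $A$ and $F$ are $C^2$, then $\lambda$ is $C^1$. It is thus a classical solution, with $\|D\lambda(x)\|\leq\nu$ at every point.
\end{cor}

\begin{proof}
The flow $\Phi_s$ of \eqref{ode} is now $C^1$. Fix $x$, and let $E$ be the vector space of those $v\in\mathbb{R}^{2n}$ for which $(\xi,\eta)(s)=D\Phi_s(x,\lambda(x))v$ is $O(e^{\alpha s/2})$. By \eqref{HA}, $\|D^2A(y)\|\leq b/(1+2|y|)$, so the linearized system gives \eqref{pair} with $m=M+b\varpi/2$. For this $m$ we have $4\kappa m<(\alpha-2\gamma)^2$, and the smaller root $c$ of \eqref{root} has $r_c<\alpha/2$. As in Step 2, \eqref{mono} yields $|\eta(0)|\leq c|\xi(0)|$ on $E$. Hence $E$ is the graph of a linear map $P$ defined on a subspace of $\mathbb{R}^n$.

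Let $x_k\neq\tilde x_k$ both tend to $x$. The admissible trajectories from these states satisfy $p=\lambda(y)$, so their distance at time $s$ is at most $(1+\nu)e^{r_\nu s}|x_k-\tilde x_k|$. Since $r_\nu\leq\alpha/2$, every cluster point of the bounded sequence
\[
\frac{(x_k-\tilde x_k,\ \lambda(x_k)-\lambda(\tilde x_k))}{|x_k-\tilde x_k|}
\]
lies in $E$. Any direction can be chosen for $x_k-\tilde x_k$, so $P$ is defined on all of $\mathbb{R}^n$. Moreover $\lambda(x_k)-\lambda(\tilde x_k)-P(x_k-\tilde x_k)=o(|x_k-\tilde x_k|)$. The Lipschitz constant of $\lambda-P$ on a ball around $x$ therefore tends to $0$ with the radius. As this holds at every $x$, the function $\lambda$ is $C^1$.
\end{proof}

\subsection{Algorithm}

In \cite{BLN} the convergence of \eqref{alg} is a by-product of the contraction. It is not lost here, because we can compare each iterate with the solution already constructed. Let $\|\mu\|=\sup_{x\neq0}|\mu(x)|/|x|$.

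\begin{cor}
Assume \eqref{HA}, \eqref{HF} and \eqref{Hc}, and let $\lambda^0$ satisfy \eqref{bounds}. Then \eqref{alg} defines a unique sequence of Lipschitz functions. They all satisfy \eqref{bounds}, and
\[
\|\lambda^{k}-\lambda\|\leq\theta^k\|\lambda^0-\lambda\|,\qquad \theta=\frac{\gamma+\kappa\nu}{\alpha-\gamma-\kappa\varpi}<1.
\]
\end{cor}

\begin{proof}
The iterates are constructed as in \cite{BLN}. Let $\mu=\lambda^k$ satisfy \eqref{bounds}, and solve $y'=A(y)-S\mu(y)$, $y(0)=x$. Then $|y(s)|\leq e^{r_\varpi s}|x|$, and $y(s)$ is $e^{r_\nu s}$-Lipschitz in $x$. By the chain rule, a Lipschitz function solves \eqref{alg} if and only if
\[
\lambda^{k+1}(x)=\int_0^{+\infty}e^{-\alpha s}h\big(y(s),\mu(y(s))\big)ds.
\]
By \eqref{root} and \eqref{hlip}, this integral has norm at most $(M+\gamma\varpi)/(\alpha-r_\varpi)=\varpi$, and Lipschitz constant at most $(M+b\varpi+\gamma\nu)/(\alpha-r_\nu)=\nu$.

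Now put $p(s)=\lambda(y(s))$. Almost everywhere $p'=D\lambda(y)(A(y)-S\mu(y))$. Since $\lambda$ is $\nu$-Lipschitz, this differs from the left side of \eqref{pde} at $y$ by at most $\nu\kappa|\mu(y)-\lambda(y)|$. Hence
\[
|p'-\alpha p+h(y,\mu(y))|\leq r_\nu|\mu(y)-\lambda(y)|\leq r_\nu\|\mu-\lambda\|\,e^{r_\varpi s}|x|.
\]
Multiplying by $e^{-\alpha s}$ and integrating, we obtain $|\lambda^{k+1}(x)-\lambda(x)|\leq\theta\|\mu-\lambda\|\,|x|$. Finally, $\theta<1$ by \eqref{gap}.
\end{proof}

\subsection{Linear Quadratic case}

Let $A(x)=Ax$ and $F(x)=\frac12x^*Qx$ with $Q$ symmetric, so that $\gamma=\|A\|$, $M=\|Q\|$, $b=0$ and $\nu=\varpi$. By \eqref{mono} and \eqref{gap}, the admissible trajectories are exactly those which are $O(e^{r_\varpi s})$. Since \eqref{ode} is linear, they form a vector space. Thus $\lambda(x)=Px$, where $P$ is the only solution of the Riccati equation
\[
\alpha P=Q+A^*P+PA-PSP
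\]
with $\|P\|\leq\varpi$. For $n=1$, $A=\gamma$, $S=\kappa$ and $Q=-M$, we find $P=-\varpi$, so the constant $\varpi$ cannot be lowered.

\section{Examples}

We justify Remark \ref{reading}(i). In both examples $n=d=1$, $B=N=1$ and $\alpha=3$. All the assumptions printed in \cite{BLN} hold, and so does \eqref{Hc}. In each, one of the two derivative bounds fails and no solution satisfies \eqref{bounds}.

In the first example, $A=0$ and $F'(x)=x\sin x$, with $\gamma=0$ and $M=b=1$. Then $|F'(x)|\leq M|x|$, and \eqref{pde} reads $(3+\lambda')\lambda=x\sin x$. Since $\nu\leq3/2$, a solution satisfying \eqref{bounds} would have
\[
\tfrac32|\lambda(x)|\leq|x\sin x|\leq\tfrac92|\lambda(x)|.
\]
It would vanish at the points $k\pi$ and be unbounded on the points $k\pi+\pi/2$. This is impossible for a Lipschitz function.

In the second example, $\gamma=1$ and $F(x)=Mx^2/2$. We take $A$ smooth with compact support, such that $|A(x)|\leq|x|$, $A(1)=0$ and $A'(1)=3$. The last inequality in \eqref{HA} holds for some $b$, because $A'$ is Lipschitz with compact support. As $M\to0$ we have $\varpi\to0$ and $\beta\to+\infty$, so both \eqref{Hc} and the printed condition $b\varpi<\beta-1$ hold for small $M$. At $x=1$, equation \eqref{pde} and the bounds \eqref{bounds} give $M\leq\nu\varpi$. But $\varpi<1/2$ and $\nu\leq1/2$, so \eqref{root} gives $M=\varpi(1-\varpi)>\nu\varpi$, a contradiction.

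\begin{thebibliography}{99}

\bibitem{Ag} A. Agrachev, \emph{Invariant Lagrange submanifolds of dissipative systems}, arXiv:0912.2248.

\bibitem{BJ} P. W. Bates and C. K. R. T. Jones, \emph{Invariant manifolds for semilinear partial differential equations}, Dynamics Reported \textbf{2} (1989), 1--38.

\bibitem{BHYZ} A. Bensoussan, J. Han, S. C. P. Yam and X. Zhou, \emph{Value-gradient based formulation of optimal control problem and machine learning algorithm}, arXiv:2103.09280.

\bibitem{BLN} A. Bensoussan, Y. Li, D. P. C. Nguyen, M.-B. Tran, S. C. P. Yam and X. Zhou, \emph{Machine learning and control theory}, arXiv:2006.05604.

\bibitem{BNTT} A. Bensoussan, T. P. B. Nguyen, M.-B. Tran and S. N. T. Tu, \emph{Operator splitting, policy iteration, and machine learning for stochastic optimal control}, arXiv:2603.12167.

\bibitem{CWZ} G. Chen, Y. Wang and Q. Zhou, \emph{Optimal $H_\infty$ control based on stable manifold of discounted Hamilton--Jacobi--Isaacs equation}, arXiv:2410.02272.

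\bibitem{Jo} C. K. R. T. Jones, \emph{Geometric singular perturbation theory}, Lecture Notes in Math. 1609, Springer, 1995, 44--118.

\bibitem{Ll} N. G. Lloyd, \emph{Degree Theory}, Cambridge University Press, 1978.

\bibitem{McG} R. McGehee, \emph{The stable manifold theorem via an isolating block}, Lecture Notes in Math. 312, Springer, 1973, 135--144.

\bibitem{vdS} A. J. van der Schaft, \emph{On a state space approach to nonlinear $H_\infty$ control}, Systems Control Lett. \textbf{16} (1991), 1--8.

\bibitem{Wa} T. Wa\.zewski, \emph{Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires}, Ann. Soc. Polon. Math. \textbf{20} (1947), 279--313.

\bibitem{Ya} D. G. Yang, \emph{An invariant manifold theory for ODEs and its applications}, arXiv:0909.1103.

\bibitem{Ze} S. Zelik, \emph{Inertial manifolds and finite-dimensional reduction for dissipative PDEs}, arXiv:1303.4457.

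\bibitem{Zg} P. Zgliczy\'nski, \emph{Covering relations, cone conditions and the stable manifold theorem}, J. Differential Equations \textbf{246} (2009), 1774--1819.

\end{thebibliography}

\end{document}
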